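# Lagrangian Bounds and a Dimension-Free Weyl Law in Nonconvex Quadratic Minimization Over Euclidean Balls and Spheres

Claude

*Autonomous unpublished manuscript*

We count the slow modes of noisy gradient descent for an arbitrary quadratic function on a Euclidean ball or sphere of radius $r$. Over all dimensions and all quadratics, the infimum of the $k$-th eigenvalue of the Langevin operator is asymptotic to $0.790\ldots(\log k)^2/r^2$ as $k\to\infty$. To this order, the extremal problems include those whose solution set is a sphere of suitable dimension.

*Keywords:* nonconvex quadratic minimization, Lagrangian duality, Langevin diffusion, eigenvalue counting function.

## 1. Introduction

Let $f(x)=\frac12x^TAx+b^Tx$, where $A$ is a real symmetric $n\times n$ matrix, $b\in\mathbb R^n$ and $n\ge2$. Consider the problems

$$(Q_1)\quad\min\{f(x):\|x\|\le r\},\qquad\qquad(Q_2)\quad\min\{f(x):\|x\|=r\}.$$

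Pham Dinh Tao and Le Thi Hoai An [14] showed that neither has a duality gap once the constraint is squared, and they described the solution sets. When the solution of $(Q_2)$ is not unique, the solutions form a sphere, which can have any dimension below $n$. Martínez [12] proved that there is at most one local-nonglobal minimizer.

Gradient descent with noise on the feasible set is governed by the Langevin operator $\mathcal L=\Delta-\nabla f\cdot\nabla$. Derivatives are intrinsic on the sphere, and the Neumann condition is imposed on the ball. The temperature is absorbed in $(A,b)$. The operator is symmetric for the measure $\mu$ with density $e^{-f}$. Let $0=\gamma_0<\gamma_1\le\dots$ be the eigenvalues of $-\mathcal L$, and let

$$N(\Lambda)=\#\{k:\gamma_k<\Lambda\}$$

be the number of modes that decay at a rate below $\Lambda$.

A sphere of solutions produces many such modes, because the diffusion moves freely along it. We ask: *can a quadratic have substantially more slow modes than the solution spheres of [14] produce?*

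On the exponential scale it cannot. Put $H(p)=-p\log p-(1-p)\log(1-p)$ and

$$\kappa(a)=\max\Big\{\frac{H(p)}{\sqrt p}:\ 0<p\le1,\ \frac{1-p}{\sqrt p}\le a\Big\},\qquad\Phi_n(\Lambda)=\sqrt\Lambda\;\kappa\big(n/\sqrt\Lambda\big).\tag{1.1}$$

We prove that for both problems, as $r^2\Lambda\to\infty$ and uniformly in $n$,

$$\sup_{A,b}\ \log N(\Lambda)=\Phi_n(r^2\Lambda)+o(r\sqrt\Lambda).$$

The function $\kappa$ has maximum $\kappa_*=1.124\ldots$, so the bound involves neither the data nor the dimension. The formula gives the leading term when $n$ is at least of order $r\sqrt\Lambda$. For smaller $n$ it says only that the left side is $o(r\sqrt\Lambda)$.

Weyl's law concerns a fixed $f$ in a fixed dimension. Dimension-free estimates are known under a lower bound on the Bakry–Émery curvature [1]. For nonnegative curvature and bounded diameter, Wang's Harnack inequality [15] yields $\log N(\Lambda)=O(\sqrt\Lambda)$. Milman [13] compares whole spectra by means of contractions. For nonconvex quadratics the curvature has no uniform lower bound; see the discussion in [7]. The first eigenvalue for random potentials on spheres is studied in [8] and [9], and the use of higher eigenvalues in sampling is explained in [10]. We know of no published bound on the whole counting function that is uniform in $n$, $A$ and $b$.

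The next section gives the extremal examples and reduces the ball to the sphere. The last section proves the upper bound, first for the unconstrained Lagrangian, then for data of size polynomial in $\Lambda$, and finally for arbitrary data.

## 2. Examples

By scaling we take $r=1$ until Theorem 3.8, and we write $S$ for the unit sphere. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $o,O$ refer to $\Lambda\to\infty$ and are uniform in $n$ and in the data considered.

We have

$$2p^{3/2}\,\frac{d}{dp}\frac{H(p)}{\sqrt p}=(1+p)\log(1-p)-p\log p.\tag{2.1}$$

The right side is concave and has a single zero $p_*=0.241\ldots$ in $]0,1[$. Thus $\kappa$ is continuous and nondecreasing, and it equals $\kappa_*$ for $a\ge(1-p_*)/\sqrt{p_*}=1.54\ldots$. In particular

$$\Phi_{n+O(1)}\big((1+o(1))\Lambda\big)=\Phi_n(\Lambda)+o(\sqrt\Lambda).\tag{2.2}$$

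Given $n$ and $\Lambda$, let $p\in[p_*,1[$ attain the maximum in (1.1) for $a=n/\sqrt\Lambda$. Set $j=\sqrt{p\Lambda}$ and $m=(1-p)\sqrt{\Lambda/p}$. Then

$$0<m\le n,\qquad p=\frac j{j+m},\qquad j(j+m)=\Lambda,\qquad\Phi_n(\Lambda)=-j\log p-m\log(1-p).\tag{2.3}$$

**Solution spheres.** Let $P$ be the orthogonal projection onto a subspace $E$ of dimension $d=\max(2,\lfloor m\rfloor)$. Take $A=-MP$ with $M>0$, and $b=0$. Both problems have the solution set $S\cap E$. As $M\to\infty$, the normalized measure $\mu$ converges weakly to the uniform measure on $S\cap E$.

Put $k=\lfloor j\rfloor$. The homogeneous polynomials of degree $k$ on $S\cap E$ form a space of dimension $\binom{k+d-1}{k}$. Their Rayleigh quotients are at most $k(k+d-2)<\Lambda$. Extend them smoothly to $\mathbb R^n$ with zero normal derivatives along $S\cap E$. For large $M$, the min-max principle gives $N(\Lambda)\ge\binom{k+d-1}{k}$. Since $j,m=O(\sqrt\Lambda)$, Stirling's formula and (2.3) give, for both problems,

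$$\sup_{A,b}\ \log N(\Lambda)\ge\Phi_n(\Lambda)-O(\log\Lambda).\tag{2.4}$$

**Balls.** The projection $\mathbb R^{n+2}\to\mathbb R^n$ carries the surface measure of the unit sphere to a multiple of Lebesgue measure on the unit ball. Composition with it does not increase gradients. Hence $N(\Lambda)$ for $(Q_1)$ is at most $N(\Lambda)$ for $(Q_2)$ in $\mathbb R^{n+2}$ with the same $f$. By (2.2), it suffices to prove the upper bound for spheres.

**Several wells.** For $f=-Mx_1^2$ the measure concentrates at two points as $M\to\infty$, and $\gamma_1\to0$. For the cubic $f=-M\sum x_i^3$ it concentrates equally at $n$ points, and $\gamma_{n-1}\to0$. So there is no uniform positive lower bound for $\gamma_1$, and no dimension-free bound for $N$ in degree three.

## 3. Lagrangian bounds and the counting function for Problems $(Q_1)$ and $(Q_2)$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_1,\dots,e_n$. We call $\|A\|+\|b\|$ the *size* of the data.

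### 3.1. Counting rules

Let $\mu$ be a measure with a density on a piece of a Riemannian manifold, and let $\Omega$ be a relatively open subset. The *count at level* $\Lambda$, written $N_\mu(\Lambda;\Omega)$, is the largest dimension of a space of Lipschitz functions, vanishing outside $\Omega$, on which

$$\int(|\nabla u|^2-\Lambda u^2)\,d\mu$$

is negative definite. We omit $\Omega$ when it is the whole piece, in which case no boundary condition is imposed. This agrees with the earlier definition of $N$. The two-point sphere in $\mathbb R^1$ has count $2$.

We use five standard facts.

**(R1) Change of weight.** Let $d\mu'=e^{-g}d\mu$. If the oscillation of $g$ is at most $a$, then $N_\mu(\Lambda;\Omega)\le N_{\mu'}(e^a\Lambda;\Omega)$. If $|\nabla g|\le2a$ on $\Omega$, the substitution $u\mapsto ue^{g/2}$ gives
$$N_\mu(\Lambda;\Omega)\le N_{\mu'}\big((\sqrt\Lambda+a)^2;\Omega\big).$$

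**(R2) Windows.** If $|\nabla h|\le D$ and $w>0$, then
$$N(\Lambda;\Omega)\le\sum_{k\in\mathbb Z}N\big(\Lambda+3D^2/w^2;\ \Omega\cap\{|h-kw|<w\}\big).$$
This is the IMS formula [4] for the functions $\cos(\pi(h-kw)/2w)$, each extended by zero outside its window.

**(R3) Pieces and products.** If the space is cut into pieces, the count is at most the sum of their counts. The count of a product is at most the product of the counts of its factors at the same level. The second statement holds because the eigenvalues of the factors are nonnegative and add.

**(R4) Drift.** Let $h$ be smooth on $S$, with $|\nabla h|\le1$ and $|\mathcal Lh|\ge2\sqrt\Lambda$ on $\Omega$. Then $N(\Lambda;\Omega)=0$. To see this, apply Schwarz's inequality to
$$\int u^2\mathcal Lh\,d\mu=-2\int u\,\nabla u\cdot\nabla h\,d\mu,$$
separately on the parts of $\Omega$ where $\mathcal Lh$ is positive and negative.

**(R5) Hardy's inequality.** Let $\varpi\ge0$ be continuous on $[0,l]$, with $T(s):=\int_s^l\varpi\le\tau\varpi(s)$ for all $s$. If $u(0)=0$, then $\int u^2\varpi=2\int uu'T$, and therefore
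$$\int u^2\varpi\le4\tau^2\int u'^2\varpi.$$
For nonincreasing $\varpi$ one can take $\tau=l$. Thus a unimodal weight on an interval of length $l$ has count at most $1$ at level $1/(4l^2)$.

### 3.2. The Lagrangian bound

We first replace the constrained problem by its Lagrangian $F_\lambda(x)=f(x)+\frac\lambda2(\|x\|^2-1)$. Comparing a spherical measure with a Gaussian one is an old idea in statistical mechanics [3]. Here $A+\lambda I$ is allowed to be indefinite.

**Proposition 3.1.** *Let $\lambda\in\mathbb R$, and let $N$ be the count at level $\Lambda$ of the open set $\{\|x\|<R\}$ for the measure $e^{-F_\lambda}dx$ on $\mathbb R^n$.*

(i) *We have $\log N\le\Phi_n(R^2\Lambda)$.*

(ii) *If $|\lambda_i+\lambda|\ge G\ge2$ for all $i$, then $\log N\le R^2+2\Lambda(\log G)/G$.*

**Proof.** Introduce a second multiplier $\theta>0$ and add $\theta\|x\|^2u^2$ to $|\nabla u|^2$. This raises the Rayleigh quotient of an admissible function by at most $\theta R^2$.

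After the substitution $v=ue^{-F_\lambda/2}$, the new form is that of a sum of oscillators
$$-\partial_i^2+\tfrac14(d_ix_i+b_i)^2-\tfrac12d_i+\theta x_i^2,\qquad d_i=\lambda_i+\lambda.$$
With $\nu_i=\sqrt{d_i^2+4\theta}$, the eigenvalues of the $i$-th oscillator are at least $\frac12(\nu_i-|d_i|)+k\nu_i$, for $k=0,1,\dots$.

For $t>0$ put
$$\delta=\theta t^2,\qquad s_i=\tfrac t2(\nu_i-|d_i|)\in\,]0,\sqrt\delta],\qquad\psi(s)=e^s-e^{-\delta/s}.$$
Then $\delta/s_i=\frac t2(\nu_i+|d_i|)$. Bounding the count by the trace of the heat semigroup and summing the geometric series, we obtain

$$\log N\le t(\Lambda+\theta R^2)-\sum_{i=1}^n\log\psi(s_i).\tag{3.1}$$

(i) By scaling let $R=1$. With $p,j,m$ as in (2.3), choose
$$\theta=\Lambda,\qquad t=\frac{\log(1/p)}{m+2j},\qquad s_0=tj.$$
Then $\delta/s_0=t(j+m)$, and
$$\log\psi(s_0)=tj+\log(1-p)=\frac{(1+p)\log(1-p)-p\log p}{1+p}.$$
By (2.1) and the optimality of $p$, this is nonpositive, and it vanishes unless $m=n$.

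The sign of $\psi'(s)$ is that of $s+\delta/s-\log(\delta/s^2)$. This expression is strictly convex in $\log s$, positive for small $s$, and zero at $s_0$. Since $\psi(0+)=1$, we have $\psi>1$ at the first zero of $\psi'$. Hence $s_0$ is the second zero, and $\psi$ increases, decreases until $s_0$, and then increases. As $\psi(s_0)\le1$, the point $s_0$ is its global minimizer. Now (3.1) gives
$$\log N\le2t\Lambda-m\log\psi(s_0)=tj(m+2j)-m\log(1-p)=\Phi_n(\Lambda).$$

(ii) Choose $t=2(\log G)/G$ and $\theta=1/t$, so that $\delta=t$. The numbers $y_i=t/s_i$ satisfy $y_i\ge tG=2\log G\ge1$. Thus $y_ie^{-y_i}\le2(\log G)/G^2\le t$, and
$$\psi(s_i)\ge1+t/y_i-e^{-y_i}\ge1.$$
The assertion follows from (3.1). □

On the sphere, the appropriate multiplier depends on the point. Define

$$\hat\lambda(x)=n-1-x^T(Ax+b),\qquad x\in S.$$

Since $\Delta x_i=-(n-1)x_i$ and $\nabla x_i=e_i-x_ix$, we have, coordinate by coordinate,

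$$\mathcal Lx=-\big(A+\hat\lambda(x)I\big)x-b.\tag{3.2}$$

So the drift vanishes exactly where the Lagrange equation holds with multiplier $\hat\lambda(x)$. Put
$$\Omega_G=\{x\in S:\ |\lambda_i+\hat\lambda(x)|>G\ \text{for all }i\}.$$

**Proposition 3.2.** *Consider $(Q_2)$ with data of size at most $D$, where $D\ge4$.*

(i) *We have $\log N(\Lambda)\le\Phi_n(\Lambda')+C\log D$, where $\sqrt{\Lambda'}=(1+CD^{-1/2})\sqrt\Lambda+C\sqrt D$.*

(ii) *If $2\sqrt D\le G\le D$, then $\log N(\Lambda;\Omega_G)\le C(\Lambda+D)(\log D)/G$.*

**Proof.** We have $|\nabla\hat\lambda|\le2D$, and $\hat\lambda$ ranges over an interval of length at most $2D$. By (R2), it suffices to consider at most $C\sqrt D$ windows $\{|\hat\lambda-\lambda|<\sqrt D\}$ at level $\Lambda+12D$.

Fix such a window and put $\eta=D^{-1/2}$. Extend a function $u$ that vanishes outside the window by
$$U(\rho\omega)=u(\omega)\,(\eta-|\rho-1|)_+,\qquad\rho>0,\ \omega\in S.$$
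Use first the measure $e^{-f(\omega)}d\omega\;\rho^{n-1}e^{-(n-1)\rho^2/2}d\rho$. Its radial density decreases away from $\rho=1$. So at least half of its mass in $|\rho-1|<\eta$ lies in $|\rho-1|<\eta/2$, and the radial factor of $U$ has Rayleigh quotient at most $8/\eta^2$. The level therefore becomes at most $(1-\eta)^{-2}(\Lambda+12D)+8D$.

Up to a constant factor, $e^{-F_\lambda}dx$ is $e^{-g}$ times this measure, where
$$g=f(\rho\omega)-f(\omega)+\tfrac12(\lambda-n+1)\rho^2.$$
On the support of $U$,
$$\partial_\rho g=\rho\big(\lambda-\hat\lambda(\omega)\big)+(1-\rho)b^T\omega,\qquad\rho^{-1}|\nabla_\omega g|\le3\eta D.$$
Hence $|\nabla g|\le C\sqrt D$ there. Apply (R1) and then Proposition 3.1(i) with $R=1+\eta$. This proves (i).

If the window meets $\Omega_G$, then $|\lambda_i+\lambda|\ge G/2\ge2$ for all $i$. So Proposition 3.1(ii) gives (ii). □

### 3.3. Data of polynomial size

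Proposition 3.2(i) gives the desired bound only for sizes $o(\Lambda)$. For larger data we separate the eigenvalues of $A$ near $-\hat\lambda$ from the others. The former define a problem of smaller size, and the latter contribute few modes.

**Proposition 3.3.** *Fix $\alpha>0$. For $(Q_2)$ with data of size at most $\Lambda^\alpha$,*
$$\log N(\Lambda)\le\Phi_n(\Lambda)+o(\sqrt\Lambda).$$

**Proof.** For $\alpha\le0.9$, use Proposition 3.2(i) with $D=\Lambda^{0.9}$, and (2.2). Now let $\alpha\ge0.95$ and assume the result for $\alpha-0.05$. Put
$$D=\Lambda^\alpha,\qquad K=\Lambda^{0.1},\qquad G=D/K,\qquad w=D/K^3.$$
Then

$$w\ge\Lambda^{0.65},\qquad w/\sqrt D\to\infty,\qquad\frac{\Lambda+D}{w}\log D=o(\sqrt\Lambda).\tag{3.3}$$

Each reduction below multiplies the count by at most a fixed power of $\Lambda$, and the level by $1+o(1)$. By (2.2), both changes are harmless.

*Step 1: fixing the multiplier.* By (R2), it suffices to treat each of $O(K)$ nonempty windows $\Omega=\{|\hat\lambda-\lambda|<G\}$. The level rises by $O(K^2)$.

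Let $Y$ be spanned by the $e_i$ with $|\lambda_i+\lambda|\le5G$, and let $Z=Y^\perp$. If $Y=\{0\}$, then $\Omega\subset\Omega_w$, and Proposition 3.2(ii) and (3.3) conclude. Otherwise $|\lambda|\le2D$. Replace $A$ by $A+\lambda I$, which leaves $\mathcal L$ unchanged and subtracts $\lambda$ from $\hat\lambda$. The size is now at most $3D$. Moreover $|\hat\lambda|<G$ on $\Omega$, and $|\hat\lambda|\le3D$ on $S$.

Write $x=(y,z)\in Y\times Z$, and use subscripts for the corresponding parts of the data. Suppose that $\|b_Y\|>7G$. For $h=b_Y^Ty/\|b_Y\|$, formula (3.2) gives $|\mathcal Lh|\ge G$ on $\Omega$, so the count is zero by (R4).

We may therefore assume that $(A_Y,b_Y)$ has size at most $12G\le\Lambda^{\alpha-0.05}$. If $Z=\{0\}$, the induction hypothesis concludes. Assume $Z\ne\{0\}$.

*Step 2: the multiplier of the second block.* Put $q(z)=\dim Z-1-z^T(A_Zz+b_Z)$. By (3.2),

$$\Theta:=\mathcal L\big(\tfrac12\|z\|^2\big)=q(z)-\hat\lambda(x)\|z\|^2+1-\|z\|^2.\tag{3.4}$$

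Since $|\nabla\Theta|\le CD$, applying (R2) to $\Theta$ with width $w$ raises the level by $O(K^6)=o(\Lambda)$. On the windows of index $|k|\ge2$ we have $|\Theta|>w$, so their counts vanish by (R4) and (3.3). At the cost of a factor $3$, we may replace $\Omega$ by
$$\Omega'=\Omega\cap\{|\Theta|<2w\}.$$

*Step 3: separating the blocks.* Write $x=(\cos\varphi\;\omega,\ \sin\varphi\;\zeta)$, where $\omega\in Y$ and $\zeta\in Z$ are unit vectors and $0\le\varphi\le\pi/2$. The surface measure is
$$(\cos\varphi)^{\dim Y-1}(\sin\varphi)^{\dim Z-1}\,d\varphi\,d\omega\,d\zeta.$$
Cut the range of $\varphi$ into $O(\Lambda D)$ intervals of length at most $1/(\Lambda D)$. Consider one of them, with right endpoint $\varphi_0$, and put $\sigma=\sin\varphi_0$. Freezing $\varphi$ at $\varphi_0$ in $f$ changes $f$ by $O(1/\Lambda)$. Also
$$|\nabla u|^2\ge(\partial_\varphi u)^2+|\nabla_\omega u|^2+\sigma^{-2}|\nabla_\zeta u|^2.$$
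By (R1) and (R3), the count of this piece of $\Omega'$ is at most a product of three counts.

The factor in $\varphi$ has a log-concave weight on a very short interval. Its count is at most $1$ by (R5).

The factor in $\omega$ is a problem $(Q_2)$ of size at most $12G$ and dimension at most $n$. By induction, the logarithm of its count is at most $\Phi_n(\Lambda)+o(\sqrt\Lambda)$.

The factor in $\zeta$ has data $(\sigma^2A_Z,\sigma b_Z)$ and level at most $2\sigma^2\Lambda$. It is restricted to the projection $\Omega''$ of our piece of $\Omega'$. It remains to show that the logarithm of its count is $o(\sqrt\Lambda)$. This is clear if $\dim Z=1$. Otherwise we distinguish two cases.

*Case 1: $\sigma\le1/K$.* Fix $\varepsilon>0$. For large $\Lambda$ the level is below $\varepsilon\Lambda$, and the size is at most $3D/K\le(\varepsilon\Lambda)^{\alpha-0.05}$. By induction, the logarithm of the count is eventually at most $(\kappa_*+1)\sqrt{\varepsilon\Lambda}$. Since $\varepsilon$ is arbitrary, this suffices.

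*Case 2: $\sigma>1/K$.* Then $w\le\sigma^2G$. The multiplier function of this factor is $q(\sigma\zeta)$, which differs from $q(z)$ by at most $1$ on our piece. By (3.4), on $\Omega''$,
$$|q(\sigma\zeta)|\le2w+\sigma^2G+2\le4\sigma^2G.$$
All eigenvalues of $\sigma^2A_Z$ exceed $5\sigma^2G$ in absolute value. Thus $\Omega''$ lies in the set $\Omega_w$ of this factor. Proposition 3.2(ii), with $3D$ in place of $D$, and (3.3) finish the proof. □

### 3.4. Spectral gaps on hemispheres

To remove the restriction on the size we use the hidden convexity of $(Q_2)$; compare [2]. In an eigenbasis write $x=(x_1,x')$, and choose the sign of $e_1$ so that $\beta:=-b^Te_1\ge0$. On $S$,

$$f=\frac{\lambda_1}2+V_0(x')-\beta x_1,\qquad V_0(x')=\sum_{i\ge2}\Big(\frac{\lambda_i-\lambda_1}2x_i^2+b_ix_i\Big),\tag{3.5}$$

and $V_0$ is convex.

Put $S_\pm=\{x\in S:\pm x_1>0\}$. On either hemisphere the surface measure is $dx'/|x_1|$. Above a line that meets the open unit ball of the $x'$-space lies a circle $t^2+x_1^2=\rho^2$, with $\rho\le1$. On this circle $dt/|x_1|$ is a constant multiple of arc length.

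We reduce to such circles in two ways. The first is the localization lemma of Lovász and Simonovits [11], in the following form, which is contained in the theorem of Fradelizi and Guédon [6].

*If two continuous functions on a convex body have positive Lebesgue integrals, then both have positive integrals for one and the same measure, which is either a point mass or has a log-affine density on a segment of the body.*

The second is a Gaussian analogue. Its proof is a deterministic version of the stochastic localization argument of Eldan, Koehler and Zeitouni [5].

**Lemma 3.4.** *Let $g_1,g_2$ be continuous functions with compact support on $\mathbb R^d$. If both have positive integrals for some Gaussian measure, then the same holds for some Gaussian measure carried by a line or a point.*

**Proof.** Among Gaussian measures $\nu$, possibly degenerate, maximize
$$\min_i\int g_i\,d\nu-\varepsilon\operatorname{tr}\operatorname{Cov}(\nu).$$
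For small $\varepsilon>0$ the supremum is positive. Along a maximizing sequence the covariances are bounded, and then so are the means. Hence the supremum is attained.

Write a maximizer as the law of $a+B\xi$, where $\xi$ is standard Gaussian in $\mathbb R^k$ and $B$ is injective. Suppose $k\ge2$. Put $v_i=\mathbb E[\xi\,g_i(a+B\xi)]$, and choose a unit vector $e$ with $e^Tv_1=0$ and $e^Tv_2\ge0$.

Give the coordinate $e^T\xi$ mean $\tau>0$ and variance $1-\tau^2$. The new law has density $1+\tau e^T\xi+O(\tau^3)$ with respect to the old one, the error being measured in $L^1$ as $\tau\to0$. So each integral decreases by at most $O(\tau^3)$, while the trace decreases by $\tau^2\|Be\|^2$. This contradicts maximality. □

**Lemma 3.5.** *Let $\mathcal C$ be an open convex subset of the unit ball of the $x'$-space. Let $M\ge0$, and let $V-\frac M2\|x'\|^2$ be a finite convex function on $\mathcal C$. Then the weight $e^{-V(x')}$ on the piece $\{x\in S_+:x'\in\mathcal C\}$ has count at most $1$ at level $c\sqrt{1+M}$.*

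**Proof.** Suppose the count at level $\Lambda$ is at least $2$. This remains true when $\mathcal C$ is replaced by a sufficiently large convex body inside it. The positive and negative parts of a second Neumann eigenfunction then have Rayleigh quotients below $\Lambda$. Approximate the eigenfunction in $H^1$ by a smooth function, and smooth the two truncations. We obtain $C^1$ functions $u_1,u_2$ with $u_1u_2=0$ and quotients below $\Lambda$.

Apply the localization lemma to the functions $(\Lambda u_i^2-|\nabla u_i|^2)e^{-V}/x_1$. A point mass is impossible, since $u_1u_2=0$. So on an arc of a semicircle, with arc length $s$,

$$\int u_i'^2e^{-W}ds<\Lambda\int u_i^2e^{-W}ds,\qquad i=1,2,\tag{3.6}$$

where $W-\frac M2t^2$ is convex in $t$.

An arc of length $h$ of this semicircle projects onto a $t$-interval of length at least $\rho(1-\cos(h/\rho))\ge2h^2/\pi^2$. Hence, moving away from a minimizer of $W$, every arc of length $h$ increases $W$ by at least $cMh^4$. On each side of the minimizer, (R5) holds with
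$$\tau=\int_0^{2\pi}e^{-cMh^4}dh\le C(1+M)^{-1/4}.$$
One of the $u_i$ vanishes at the minimizer. Thus (3.6) forces $\Lambda>c\sqrt{1+M}$. □

On $S_-$ the term $-\beta x_1$ is concave in $x'$, so that hemisphere needs a separate argument.

**Lemma 3.6.** *For $(Q_2)$ we have $N(c\sqrt{1+\beta};\,S_-)\le1$.*

**Proof.** Suppose $N(\Lambda;S_-)\ge2$. As above, a second Dirichlet eigenfunction yields $C^1$ functions $u_1,u_2$ with $u_1u_2=0$ and quotients below $\Lambda$. They can be taken with compact support in $S_-$.

Adding a small multiple of $\|x'\|^2$ to $V_0$ preserves these strict inequalities and makes $e^{-V_0}$ a multiple of a Gaussian density. Apply Lemma 3.4 to $(\Lambda u_i^2-|\nabla u_i|^2)e^{\beta x_1}/|x_1|$. We obtain (3.6) on a full circle, with the $u_i$ extended by zero, and
$$W=Q(\rho\cos\vartheta)-\beta\rho\sin\vartheta,\qquad x_1=\rho\sin\vartheta,$$
where $Q$ is a strictly convex quadratic polynomial.

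Thus $W$ is a trigonometric polynomial of degree two, and it has at most two local minimizers. One global minimizer has $x_1\ge0$, where both $u_i$ vanish. Consequently one of the $u_i$ vanishes at every local minimizer.

Now take an arc of length $h$ starting at $\vartheta_0$. The function $e^{2i\vartheta}(W-W(\vartheta_0))$ is a polynomial of degree four in $e^{i\vartheta}$, and one of its coefficients has modulus at least $\beta\rho/2$. Lagrange interpolation at five equally spaced points in the first half of the arc shows that the oscillation of $W$ on the arc is at least
$$c\beta\rho\,(h/\rho)^4\ge c\beta h^4.$$
So (R5) holds with $\tau\le C(1+\beta)^{-1/4}$ on each arc from a local minimizer to an adjacent local maximizer. Summing over these arcs and using (3.6) gives $\Lambda>c\sqrt{1+\beta}$. □

**Proposition 3.7.** *For $(Q_2)$ and every unit eigenvector $e$ of $A$ associated with $\lambda_1$,*
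$$N\big(c\sqrt{1+|b^Te|}\big)\le2.$$

**Proof.** Take $e_1=\pm e$ in (3.5). On $S_+$ the Hessian of $f$ in $x'$ is at least $\beta I$. Let $\Lambda_0=c\sqrt{1+\beta}$ be a level at which Lemmas 3.5 and 3.6 both apply. Denote the norms of $L^2(S_\pm,\mu)$ by $\|\cdot\|_\pm$.

For $u$ on $S$ put $\tilde u(x)=u(x_1,x')-u(-x_1,x')$ on $S_-$. This function vanishes on the equator. The density at a point of $S_-$ is at most the density at its mirror image. Therefore
$$\|\nabla\tilde u\|_-^2\le2\|\nabla u\|^2,\qquad\|u\|^2\le3\|u\|_+^2+2\|\tilde u\|_-^2.$$
One linear condition on $u$ ensures $\Lambda_0\|u\|_+^2\le\|\nabla u\|_+^2$. A second ensures $\Lambda_0\|\tilde u\|_-^2\le\|\nabla\tilde u\|_-^2$. Under both, $\Lambda_0\|u\|^2\le7\|\nabla u\|^2$. □

### 3.5. Arbitrary data

**Theorem 3.8.** *For each of $(Q_1)$ and $(Q_2)$, as $r^2\Lambda\to\infty$ and uniformly in $n\ge2$,*
$$\sup_{A,b}\ \log N(\Lambda)=\Phi_n(r^2\Lambda)+o(r\sqrt\Lambda).$$
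*The same formula holds if the supremum is restricted to problems with $b=0$ whose solution set is a sphere.*

**Proof.** By Section 2, only the upper bound for $(Q_2)$ with $r=1$ remains. We may assume that $\Lambda$ is large, that $N(\Lambda)\ge3$, and that $\lambda_1=0$. Put $M=\Lambda^9$. Let $Y$ be spanned by the $e_i$ with $i\ge2$ and $\lambda_i\le M$, and let $Z$ be spanned by those with $\lambda_i>M$. Then
$$f=b_1x_1+f_Y(y)+f_Z(z).$$

*Step 1: the linear terms.* Proposition 3.7 gives $|b_1|\le C\Lambda^2$.

Replacing $A_Y$ by zero changes $f$ by a function whose gradient is at most $M$. By (R1), the modified problem has count at least $3$ at level $M^2$. Every unit vector of $Y$ is an eigenvector for its smallest eigenvalue. So Proposition 3.7 gives $\|b_Y\|\le CM^4$. Returning to the original problem, we conclude that $(A_Y,b_Y)$ has size at most $\Lambda^{37}$.

*Step 2: eliminating $z$.* Suppose $Y\ne\{0\}$, and write $y=\rho\omega$ with $\|\omega\|=1$. The point $(x_1,\rho,z)$ lies on a unit sphere, and the surface measure of $S$ is $\rho^{\dim Y-1}$ times the product of the two surface measures. Moreover
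$$|\nabla u|^2\ge|\nabla_\omega u|^2+|\nabla_{(x_1,\rho,z)}u|^2.$$

Cut $S$ into $O(\Lambda^{38})$ pieces by fixing the sign of $x_1$ and confining $\rho$ to an interval of length at most $\Lambda^{-38}$. On such a piece choose $\rho_0$ in the interval, and replace $f_Y(\rho\omega)$ by
$$f_Y(\rho_0\omega)+\tfrac M2(\rho-\rho_0)^2.$$
This changes $f$ by $O(1/\Lambda)$ and makes the measure a product. By (R1) and (R3), it suffices to bound the counts of its two factors at level $(1+o(1))\Lambda$.

The factor in $\omega$ has data of size at most $\Lambda^{37}$. By Proposition 3.3, the logarithm of its count is at most $\Phi_n(\Lambda)+o(\sqrt\Lambda)$.

The other factor lies on a hemisphere, above a convex set of points $(\rho,z)$. Its potential is $b_1x_1+V$, where
$$V=f_Z(z)+\tfrac M2(\rho-\rho_0)^2-(\dim Y-1)\log\rho.$$
The Hessian of $V$ is at least $MI$. By (R1), discarding $b_1x_1$ raises the level to $O(\Lambda^4)$. This is below $c\sqrt M=c\Lambda^{4.5}$, so Lemma 3.5 bounds the count by $1$.

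Summing over the pieces proves the bound. If $Y=\{0\}$, the last argument applies directly to the two hemispheres and gives $N(\Lambda)\le2$. □

**Corollary 3.9.** *For each of $(Q_1)$ and $(Q_2)$,*
$$\lim_{k\to\infty}\ \frac{r^2\inf_{n,A,b}\gamma_k}{(\log k)^2}=\kappa_*^{-2}=\min_{0<p<1}\frac p{H(p)^2}=0.790\ldots$$
*Moreover $\gamma_k\ge c(\log k)^2/r^2$ for all $k\ge2$ and all $n,A,b$.*

**Proof.** We have $\sup_n\Phi_n(\Lambda)=\kappa_*\sqrt\Lambda$, and $\gamma_k<\Lambda$ if and only if $N(\Lambda)>k$. So Theorem 3.8 gives the limit, and with it the inequality for all $k$ beyond an absolute constant. For the remaining $k\ge2$, Proposition 3.7 and the reduction of balls to spheres give $\gamma_k\ge c/r^2$. □

**Remark 3.10.** Let $T>0$ and $0<\varepsilon<1$. By the spectral theorem, $e^{T\mathcal L}$ is within $\varepsilon$, in the operator norm of $L^2(\mu)$, of an operator of rank $N(T^{-1}\log(1/\varepsilon))$. For fixed $T$ and $r$, as $\varepsilon\to0$, this rank is at most
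$$\exp\Big((\kappa_*+o(1))\,r\sqrt{T^{-1}\log(1/\varepsilon)}\Big),$$
uniformly in $n$, $A$ and $b$. It grows more slowly than every positive power of $1/\varepsilon$.

## Conclusion

The absence of a duality gap in $(Q_1)$ and $(Q_2)$ has a spectral counterpart. The upper bound obtained from the unconstrained Lagrangian and the lower bound obtained from spheres of solutions agree up to a factor $e^{o(r\sqrt\Lambda)}$, uniformly in the dimension. We have not determined whether a constant factor would suffice in the comparison with solution spheres.
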